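# Finite Time Stabilization under Dry Friction: a Short Proof via the Energy in a Moving Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be of class $\mathcal C^1$ and bounded from below, and let $\Phi:\mathbb R^n\to\mathbb R$ be convex, with $\Phi(0)=0$ and $0\in\operatorname{int}\partial\Phi(0)$. Adly, Attouch and Cabot proved, for $\nabla f$ Lipschitz on bounded sets, that every solution of

$$(S)\qquad \ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni 0,\qquad t\ge 0,$$

converges to an equilibrium $x_\infty$, and reaches it in finite time if $-\nabla f(x_\infty)$ is not on the boundary of $\partial\Phi(0)$. We derive this theorem from one inequality for the energies $\frac12|\dot x-w|^2+f(x)$, where $w$ is a constant vector. The proof needs no compactness, no separation theorem, no bound on the acceleration and no preliminary proof that the velocity tends to zero.

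**Keywords:** Dry friction, second order differential inclusion, energy inequality, finite time stabilization.

## 1. Introduction and notation

We work in $\mathbb R^n$, with its usual scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and write $\mathbb B(q,r)$ for the closed ball of center $q$ and radius $r$. For a convex function $\Phi$, the relation $p\in\partial\Phi(v)$ means that $\Phi(w)\ge\Phi(v)+\langle p,w-v\rangle$ for all $w$. The inclusion

$$(S)\qquad \ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni 0$$

governs a unit mass moving in a potential $f$ against a friction law $\partial\Phi$. The friction is called *dry* when $0\in\operatorname{int}\partial\Phi(0)$, so that a mass at rest resists every sufficiently small force.

The basic result on dry friction is due to Adly, Attouch and Cabot (Adly et al., 2006, Theorems 24.6 and 24.8). It has three parts: trajectories have finite length, their limit $x_\infty$ satisfies $-\nabla f(x_\infty)\in\partial\Phi(0)$, and they stop in finite time unless this vector is a boundary point of $\partial\Phi(0)$. The boundary case was examined by Cabot (Cabot, 2008). Related results exist for wave equations (Baji et al., 2007) and for systems with additional viscous and Hessian-driven damping in Hilbert spaces (Adly and Attouch, 2021; Adly, 2026).

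Most of the work lies in the second part, the identification of the limit. In (Adly et al., 2006), one first bounds the velocity, the subgradients and the acceleration. A uniform continuity argument and a cluster point argument then give $\dot x(t)\to0$. Next, one separates $0$ from $\partial\Phi(0)+\nabla f(x_\infty)$ by a hyperplane, and transfers this separation to large times by extracting a convergent sequence of subgradients and using the closed graph of $\partial\Phi$. An integration finally gives a contradiction. The recent proof of Adly (Adly, 2026, Theorem 2.9), written for a more general force, avoids compactness but relies on a viscous term $\gamma\dot x$ with $\gamma>0$. It inverts the maximal monotone operator $\gamma\,\mathrm{Id}+\partial\Phi$ to define a vector $w$, proves $\dot x(t)\to w$ by a regularized Gronwall argument, and then shows that $w=0$.

We remove all of these intermediate steps. For *every* constant vector $w$, consider

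$$E_w(t)=\tfrac12|\dot x(t)-w|^2+f(x(t)).$$

This function is bounded from below, and its derivative is at most $\Phi(w)+\langle\nabla f(x(t)),w\rangle$. The limit of the latter quantity therefore cannot be negative. Since $w$ is arbitrary, this is the definition of $-\nabla f(x_\infty)\in\partial\Phi(0)$. The other two parts of the theorem come from the same inequality with $w=0$.

Testing an evolution inclusion against a constant vector is a classical device (Bénilan and Brézis, 1972; Brézis, 1973), and Adly's proof differentiates $|\dot x-w|^2$ for its one special $w$. Our arguments for the first and third parts are essentially those of (Adly et al., 2006). The contribution of this note is the treatment of the second part, which reduces the whole proof to the few lines of section 3. The comparison we make is with the two proofs described above; the other works on dry friction are cited for context.

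Section 2 fixes the hypotheses and the notion of solution. Section 3 proves the main theorem. That proof applies to any solution and does not use existence or uniqueness, which we establish in section 4 for completeness.

## 2. The differential inclusion $(S)$

### 2.1 A mechanical picture

Take $n=1$ and $\Phi=\alpha|\cdot|$ with $\alpha>0$. Then $(S)$ describes a block on a rough table, pulled by a spring with force $-f'(x)$. The block can rest at $x$ exactly when $|f'(x)|\le\alpha$. The quantity $E_w$ is the potential energy plus the kinetic energy seen by an observer who travels at velocity $w$. If the limiting force exceeded the threshold $\alpha$, an observer travelling in the direction of that force would see $E_w$ decrease forever at a definite rate. This is impossible for an energy bounded from below.

### 2.2 Existence and uniqueness

The standing hypotheses are those of (Adly et al., 2006):

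- $(\mathcal H_\Phi)$ The function $\Phi:\mathbb R^n\to\mathbb R$ is convex and $\Phi\ge\Phi(0)=0$.
- $(\mathcal H_f)$ The function $f:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and bounded from below, and $\nabla f$ is Lipschitz on bounded sets.

A *solution* of $(S)$ on an interval is a $\mathcal C^1$ curve $x$ such that $\dot x$ is Lipschitz on compact subintervals and $(S)$ holds almost everywhere.

**Theorem 1 (Existence and uniqueness).** *Under $(\mathcal H_\Phi)$ and $(\mathcal H_f)$, each pair $(x_0,\dot x_0)\in\mathbb R^n\times\mathbb R^n$ determines exactly one solution of $(S)$ on $[0,+\infty[$ with $x(0)=x_0$ and $\dot x(0)=\dot x_0$.*

This is Theorem 24.1 of (Adly et al., 2006). A proof is given in section 4.

## 3. Finite time convergence

### 3.1 The energy in a moving frame

**Proposition 2.** *Assume $(\mathcal H_\Phi)$ and $(\mathcal H_f)$, and let $x$ be a solution of $(S)$ on an interval. For each $w\in\mathbb R^n$, the function $E_w=\frac12|\dot x-w|^2+f(x)$ is locally Lipschitz, satisfies $E_w\ge\inf f$, and*

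$$\dot E_w+\Phi(\dot x)\le\Phi(w)+\langle\nabla f(x),w\rangle\qquad\text{a.e.}\tag{1}$$

*Proof.* The first two assertions are clear. Since $-\ddot x-\nabla f(x)\in\partial\Phi(\dot x)$ almost everywhere,

$$\dot E_w=\langle-\ddot x-\nabla f(x),\,w-\dot x\rangle+\langle\nabla f(x),w\rangle\le\Phi(w)-\Phi(\dot x)+\langle\nabla f(x),w\rangle.\qquad\square$$

### 3.2 The dry friction case

As $\Phi(0)=0$, the relation $p\in\partial\Phi(0)$ means that $\Phi(v)\ge\langle p,v\rangle$ for all $v$. Maximizing over $p$ in a ball gives

$$\mathbb B(q,r)\subset\partial\Phi(0)\quad\Longrightarrow\quad\Phi(v)\ge\langle q,v\rangle+r|v|\quad\text{for all }v.\tag{2}$$

**Theorem 3 (Finite time convergence).** *Assume $(\mathcal H_\Phi)$, $(\mathcal H_f)$ and $0\in\operatorname{int}\partial\Phi(0)$. Let $x$ be a solution of $(S)$ on $[0,+\infty[$. Then:*

*(i) $\int_0^{+\infty}|\dot x(t)|\,dt<+\infty$, so that $x_\infty:=\lim_{t\to+\infty}x(t)$ exists;*

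*(ii) $-\nabla f(x_\infty)\in\partial\Phi(0)$;*

*(iii) if $-\nabla f(x_\infty)\notin\operatorname{bd}\partial\Phi(0)$, there is $t_1\ge0$ such that $x(t)=x_\infty$ for all $t\ge t_1$.*

*Proof.* (i) Choose $\alpha>0$ with $\mathbb B(0,\alpha)\subset\partial\Phi(0)$. By (1) with $w=0$ and by (2), we have $\dot E_0+\alpha|\dot x|\le0$ a.e. Hence $\alpha\int_0^{+\infty}|\dot x|\le E_0(0)-\inf f$.

(ii) Fix $w\in\mathbb R^n$. By (1) and $\Phi\ge0$, the derivative $\dot E_w(t)$ is a.e. at most $\Phi(w)+\langle\nabla f(x(t)),w\rangle$, which tends to $\Phi(w)+\langle\nabla f(x_\infty),w\rangle$. If this limit were negative, $E_w$ would tend to $-\infty$, whereas $E_w\ge\inf f$. Thus $\Phi(w)\ge\langle-\nabla f(x_\infty),w\rangle$ for every $w$, which is (ii).

(iii) By (ii), the vector $-\nabla f(x_\infty)$ is interior to $\partial\Phi(0)$. As $\nabla f(x(t))\to\nabla f(x_\infty)$, there are $\varepsilon>0$ and $t_0\ge0$ such that $\mathbb B(-\nabla f(x(t)),\varepsilon)\subset\partial\Phi(0)$ for $t\ge t_0$. By (1) with $w=0$ and by (2),

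$$\frac12\frac{d}{dt}|\dot x|^2\le\langle-\nabla f(x),\dot x\rangle-\Phi(\dot x)\le-\varepsilon|\dot x|\qquad\text{a.e. on }[t_0,+\infty[.$$

So the speed $|\dot x|$ is nonincreasing after $t_0$, and $\frac d{dt}|\dot x|\le-\varepsilon$ a.e. as long as it is positive. It therefore vanishes for all $t\ge t_1:=t_0+|\dot x(t_0)|/\varepsilon$. $\square$

**Remark 4.** The convergence $\dot x(t)\to0$ was not used, and it now follows at once. Indeed, $E_0$ is nonincreasing and bounded from below, so $\frac12|\dot x|^2=E_0-f(x)$ has a limit. This limit is zero by (i).

**Remark 5.** The proof uses neither the dimension, nor the continuity of $\Phi$, nor the Lipschitz continuity of $\nabla f$. Thus Theorem 3 holds for any solution on $[0,+\infty[$ in a real Hilbert space $H$, provided that $f$ is $\mathcal C^1$ and bounded from below, and that $\Phi:H\to\mathbb R\cup\{+\infty\}$ is convex with $\Phi(0)=0$ and $0\in\operatorname{int}\partial\Phi(0)$. In (ii) it suffices to consider those $w$ with $\Phi(w)<+\infty$. We make no existence claim in this generality.

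The hypothesis in (iii) cannot be dropped, as the following example from (Adly et al., 2006) shows. Let $n=1$, $\Phi(v)=|v|+v^2$ and $f(x)=x^2/2$. The curve $x(t)=1+e^{-t}$ has negative velocity and satisfies $\ddot x-1+2\dot x+x=0$, so it solves $(S)$. It never stops, and $-f'(x_\infty)=-1$ is an endpoint of $\partial\Phi(0)=[-1,1]$.

## 4. Proof of existence and uniqueness

We prove Theorem 1 by the classical method of Euler polygons (see Filippov, 1988, for differential inclusions). We use the standard facts that a finite convex function on $\mathbb R^n$ is continuous, and that its subdifferential is nonempty at each point and bounded on bounded sets (Rockafellar, 1970, Theorems 10.1, 23.4 and 24.7).

**Uniqueness.** Let $x$ and $y$ be solutions on $[0,T]$ with the same initial data, and let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing both curves. Adding the two subgradient inequalities gives $\langle\ddot x-\ddot y,\dot x-\dot y\rangle\le L|x-y|\,|\dot x-\dot y|$ a.e. Hence $D=|x-y|^2+|\dot x-\dot y|^2$ satisfies $\dot D\le(1+L)D$ a.e. Since $D(0)=0$, we get $D=0$.

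**Local existence.** Choose $s(v)\in\partial\Phi(v)$ for each $v$, and set $G(x,v)=(v,-s(v)-\nabla f(x))$. Given $R>0$, let $M\ge1$ bound $|G|$ on $\mathbb B(0,R+1)\subset\mathbb R^{2n}$, and put $\tau=1/M$. We claim that a solution exists on $[0,\tau]$ for all initial data in $\mathbb B(0,R)$.

Let $(x_k,v_k)$ be the Euler polygon of step $\tau/k$ issued from these data. It is continuous, piecewise affine, and satisfies $(\dot x_k,\dot v_k)=G(\bar x_k,\bar v_k)$ off the grid, where a bar denotes the value at the preceding grid point. By induction on the steps, it stays in $\mathbb B(0,R+1)$ and is $M$-Lipschitz on $[0,\tau]$. In particular, it is within $1/k$ of $(\bar x_k,\bar v_k)$. By Ascoli's theorem, along a subsequence both pairs converge uniformly to a Lipschitz curve $(x,v)$. Passing to the limit in $x_k(t)=x_k(0)+\int_0^t\bar v_k$ gives $\dot x=v$.

For $w\in\mathbb R^n$, the subgradient inequality at $\bar v_k$ yields, off the grid,

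$$\frac12\frac d{dt}|v_k-w|^2\le\langle\dot v_k,\bar v_k-w\rangle+\frac Mk\le\Phi(w)-\Phi(\bar v_k)+\langle\nabla f(\bar x_k),w-\bar v_k\rangle+\frac Mk.$$

Integrating over $[a,b]\subset[0,\tau]$ and passing to the limit, we obtain

$$\tfrac12|v(b)-w|^2-\tfrac12|v(a)-w|^2\le\int_a^b\Big(\Phi(w)-\Phi(v)+\langle\nabla f(x),w-v\rangle\Big)\,dt.$$

The integrand is continuous. Let $a\in\,]0,\tau[$ be a point where $v$ is differentiable. Dividing by $b-a$ and letting $b\downarrow a$ gives

$$\Phi(w)\ge\Phi(v(a))+\langle-\dot v(a)-\nabla f(x(a)),\,w-v(a)\rangle\qquad\text{for all }w.$$

Thus $(S)$ holds almost everywhere on $[0,\tau]$, and the claim is proved.

**Global existence.** Fix $T>0$ and set $V=\big(|\dot x_0|^2+2f(x_0)-2\inf f\big)^{1/2}$. By (1) with $w=0$, every solution with data $(x_0,\dot x_0)$ satisfies $|\dot x(t)|\le V$ and $|x(t)|\le|x_0|+TV$ at all times $t\le T$ at which it is defined. Take $R>|x_0|+TV+V$. The local construction can then be restarted at times $\tau,2\tau,\dots$, with the same $\tau$, until $[0,T]$ is covered. By uniqueness, the solutions obtained for different $T$ agree and define a solution on $[0,+\infty[$. $\square$
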